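# Ex-Post Truthful Grading under Arbitrary Feasibility Constraints with Few Noisy Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose you must staff a team from a large pool of applicants. Each applicant knows her own competence and wants to be chosen, and only some combinations of applicants are feasible. You cannot use money. You can check a claim only by asking test questions, whose scores are independent noisy samples of competence.

How many questions does it take to choose a nearly optimal team while keeping the reports truthful? We consider an arbitrary list of $m\ge2$ feasible teams, each with at most $k$ of the $n$ agents. We give a prior-free mechanism in which truth-telling is an exact ex-post equilibrium. In that equilibrium the expected loss per seat is at most $\varepsilon$, and the expected number of questions is $O(\log m\cdot\log(en/k)/\varepsilon^2)$. The result extends to any finite set of grade vectors, with the number of grade levels entering the second logarithm. For small $\varepsilon$ we prove a matching lower bound on team instances with any integer ratio $n/k\ge2$ and with $m$ ranging from $n/k$ to $(n/k)^k$. The bounds concern the number of questions, not computation.

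**Keywords:** mechanism design without money; noisy verification; auditing

## 1 Introduction

We study a principal who wants to reward competent agents, when only the agents know how competent they are. The principal can ask them, but every agent prefers a higher grade. It can also test them, but one test question says little, and testing everybody thoroughly is expensive.

Meir, Wagner and Ben-Porat [16] showed how self-reports and occasional audits can be combined when each agent is graded separately. They characterize the optimal tradeoff under perfect verification. In their conclusion they observe that the approach applies in the absence of competition, and they name noisy verification as the main remaining challenge.

Many applications have both noise and competition. A course is graded on a curve, a committee must meet several quotas, or a project needs a crew whose members can work together. Competition removes the usual tools for handling noise. A scoring rule needs the freedom to move one agent's grade up or down, whereas here removing one agent may force the principal to replace the whole team. Truthful agents also have bad luck, so in a large team somebody always seems to have exaggerated.

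We ask how much verification is needed in this situation, with no assumption on the structure of the constraint. The principal may check an agent repeatedly, and we count the total number of checks.

### 1.1 Related Work

Without reports, our problem is pure exploration in a combinatorial bandit [5]. Its cost can be linear in the number of alternatives: choosing among $n/k$ disjoint teams already takes $\Omega(n/(k\varepsilon^2))$ checks [14]. Work on strategic bandits considers other manipulations, such as withholding rewards [4] or misreporting the features of a linear model [13].

**Mechanism design with verification.** Ben-Porath, Dekel and Lipman [3] find the optimal allocation of one good under a known prior, when a check is costly but perfect. Later work treats several goods and vertical assignment [7, 11]. Ball and Kattwinkel [2] study imperfect tests that are free of charge. Hu, Wainwright and Bates [12] combine noisy verification with payments and obtain approximate truthfulness.

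The closest result is due to Fotakis, Tzamos and Zampetakis [10]. For any set of $m$ outcomes, they approximately maximize welfare in dominant strategies by verifying $O(\log m/\varepsilon)$ agents, and they prove an $\Omega(\log m)$ lower bound. Their preferences are more general than ours. However, one check in their model detects every lie, however small, and never accuses an honest agent. One of their mechanisms implements the exponential rule [15]. We show that with noisy checks this rule can require $\Omega(\log^2m/\varepsilon^2)$ checks, even when $n=3k$.

**Borrowed ideas.** Verifying agents in proportion to their contribution comes from [10], as does the use of groups with geometrically distributed quality in a lower bound. Our accept-or-redraw loop is a Bernoulli race [8]. Conditioning on a few random coordinates is known as pinning [17, 6]. Regularizers that weight entropy differently at different scales appear in learning theory [1]. We also use Laplace smoothing [9] and sequential tests [19]. The covariance argument in our lower bound is similar in spirit to the one used for private selection [18].

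### 1.2 Our Contribution

Section 2 defines the model. Section 3 proves our main result. For every finite set of feasible grade vectors there is an ex-post truthful mechanism with loss at most $\varepsilon$ that uses
$$O\!\left(\frac{\ln m\cdot\ln(e\ell n/k)}{\varepsilon^2}\right)$$
checks in expectation at truthful reports. Here $m$ is the number of feasible vectors, $k$ bounds the number of agents with a positive grade, and $\ell$ is the number of positive grade levels. In particular, $O(\ln^2(e\ell n/k)/\varepsilon^2)$ checks per seat suffice under every constraint.

The main new ingredient is a lottery over feasible vectors that is regularized at many scales. Its sensitivity to an agent's report is bounded by a sum of conditional variances (Lemma 3.3). The same sum measures how much her test results can affect her grade (Lemma 3.7), so the two effects can be made to cancel.

Section 4 shows that for teams and small $\varepsilon$, the bound is optimal up to a constant in the worst case over constraints. Our incentive guarantee assumes that the other agents are truthful, so it is weaker than the dominant-strategy guarantees of [10, 16]. Two elementary calculations are deferred to the appendix.

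## 2 Setting

There are $n$ agents. Agent $i$ privately knows her type $t_i\in[0,1]$, reports $\hat t_i\in[0,1]$, and maximizes her expected grade.

**Verification.** A *check* of agent $i$ returns a score $s\sim T_i$, independently of all earlier checks. The distribution $T_i$ is supported on $[0,1]$ and has mean $t_i$. It is otherwise arbitrary and is unknown to the principal.

**Competition.** The grade vector $g$ must belong to a given finite set $\mathcal G\subseteq[0,1]^n$. We use three parameters:

- $m=|\mathcal G|\ge2$.
- $k\le n$ is an upper bound on the number of positive entries of a vector in $\mathcal G$.
- $\ell$ is the largest number of distinct positive grades that a single agent can receive.

When $\mathcal G\subseteq\{0,1\}^n$ we call its elements *teams*, and then $\ell=1$. A subset of a feasible team need not be feasible.

**Mechanisms.** A mechanism $\mathcal M$ collects the reports, performs checks adaptively, and outputs a grade vector. It may randomize. Two simple examples are:

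- **Trust-All**, which maximizes $\langle g,\hat t\rangle$ without any checks and so rewards exaggeration.
- **Test-All**, which ignores the reports and estimates every type, at a cost of at least $n$ checks.

**Hard requirements.** We call a mechanism *valid* if the following hold for all $T_1,\dots,T_n$.

- **HR1.** If all other agents are truthful, then reporting $\hat t_i=t_i$ maximizes the expected grade of agent $i$.
- **HR2.** For all reports, truthful or not, the mechanism stops with probability one and outputs a vector in $\mathcal G$.

Thus there are no fines or bonuses, and the principal cannot threaten to cancel the allocation unless that is itself feasible.

**Soft requirements and tradeoffs.** Both measures are evaluated at truthful reports, as in [16], and we take the worst case over $T_1,\dots,T_n$:
$$\mathrm{loss}(\mathcal M)=\sup\frac1k\Big(\max_{g^*\in\mathcal G}\langle g^*,t\rangle-E\langle g,t\rangle\Big),\qquad \mathrm{ver}(\mathcal M)=\sup E[\text{number of checks}].$$
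If $\mathcal G$ consists of the permutations of one grading curve, then maximizing $\langle g,t\rangle$ is the same as minimizing the grading error $\sum_i(g_i-t_i)^2$.

## 3 Grading under Arbitrary Constraints

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $\mathcal G$ as above and every $\varepsilon\in(0,1]$, some valid mechanism $\mathcal M$ satisfies*
$$\mathrm{loss}(\mathcal M)\le\varepsilon,\qquad \mathrm{ver}(\mathcal M)\le C\,\frac{\ln m\cdot\ln(e\ell n/k)}{\varepsilon^2}.$$
*When the others are truthful, the truth is the unique best report of every agent whose grade is not constant on $\mathcal G$.*

Since $m\le\sum_{j\le k}\binom nj\ell^j\le(e\ell n/k)^k$, we get a bound that does not involve $m$.

**Corollary 3.2.** *For every $\mathcal G$ and $\varepsilon\in(0,1]$, some valid mechanism has loss at most $\varepsilon$ and $\mathrm{ver}=O\big(k\ln^2(e\ell n/k)/\varepsilon^2\big)$.*

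The idea is that the test result of a truthful agent is a coin whose bias the principal knows. The principal can therefore use test results as the coins of a lottery over $\mathcal G$. An agent who exaggerates improves the lottery for herself but worsens her own coins. We design the lottery so that the second effect offsets the first for small lies, and we deter large lies by a final audit.

**Normalization and parameters.** Subtracting a constant from an agent's grade changes neither incentives nor loss. So we assume that every agent has grade $0$ in some feasible vector. By discarding agents who never get a positive grade, we also assume $n\le mk$. Set
$$L=\ln\frac{e\ell n}{k},\qquad d=\Big\lceil\frac{\ln m}{L}\Big\rceil,\qquad h=\frac{6L}{\varepsilon},$$
and for $j=1,\dots,d$ set
$$h_j=h\,(d/j)^{1/3},\qquad \beta_j=h_1+\dots+h_j .$$
Since $\ell\le m$, we have $L\le1+2\ln m$, and so $dL\le5\ln m$. From $\beta_j\ge jh_j$ and $\sum_{j\le d}j^{-2/3}\le3d^{1/3}$ we get
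$$\sum_{j=1}^d\frac1{\beta_j}\le\frac3h,\qquad \sum_{j=1}^d h_j^2\le3dh^2=O\Big(\frac{L\ln m}{\varepsilon^2}\Big).\tag{1}$$

### 3.1 The Multiscale Lottery

A *signal* of a vector $g$ equals the pair $(i,g_i)$ with probability $g_i/k$, for each $i$. In this case we say that it *names* $i$. With the remaining probability it is blank.

Given a distribution $\mu$ on $\mathcal G$, draw $g\sim\mu$ and then signals $Z_1,\dots,Z_d$ of $g$, independently given $g$. Write $Y_j=(Z_1,\dots,Z_j)$, with $Y_0$ empty. Let $I$ denote mutual information and $\mathrm{Ent}$ Shannon entropy, and define
$$R(\mu)=\sum_{j=1}^{d-1}\Big(\frac1{\beta_j}-\frac1{\beta_{j+1}}\Big)I(g;Y_j)+\frac{\mathrm{Ent}(\mu)}{\beta_d}.$$
For $u\in\mathbb R^n$ let
$$\mu_u=\arg\max_\mu\Big\{\tfrac1kE_\mu\langle g,u\rangle+R(\mu)\Big\}.$$
The exponential rule would use only the entropy term. The other terms put extra randomness into decisions that a few signals reveal, which are the decisions that affect many agents at once.

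Each mutual information is concave in $\mu$. The entropy is strictly concave and has infinite inward slope at the boundary of the simplex. Hence $\mu_u$ is unique and has full support. With $g\sim\mu_u$, put
$$x_i(u)=E[g_i],\qquad v_{ij}(u)=\tfrac1k\,E\big[\mathrm{Var}(g_i\mid Y_{j-1})\big].$$
Since $g_i^2\le g_i$, we have $v_{ij}\le x_i/k$.

**Lemma 3.3.** *The function $x_i$ is smooth, and*
$$0\le\frac{\partial x_i}{\partial u_i}\le\sum_{j=1}^dh_jv_{ij}.$$
*The first inequality is strict unless $g_i$ is constant on $\mathcal G$.*

*Proof.* Let $\mathcal F_j=\sigma(Y_j)$ for $j<d$, and let $\mathcal F_d=\sigma(Y_{d-1},g)$. For a function $\chi$ of $g$, write $\delta_j\chi=E[\chi\mid\mathcal F_j]-E[\chi\mid\mathcal F_{j-1}]$. These martingale differences are orthogonal.

Suppose $E\chi=0$, and perturb $\mu$ to $(1+z\chi)\mu$. The probability of each value of $Y_j$ is multiplied by $1+zE[\chi\mid Y_j]$. The conditional entropy of $Y_j$ given $g$ is linear in $\mu$. So for $j<d$, the second derivative of $I(g;Y_j)$ at $z=0$ is
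$$-E\big[E[\chi\mid Y_j]^2\big]=-\sum_{l\le j}E(\delta_l\chi)^2 .$$
The second derivative of the entropy is $-E\chi^2=-\sum_{l\le d}E(\delta_l\chi)^2$. The coefficients in $R$ telescope, so its Hessian is the quadratic form $-\sum_jE(\delta_j\chi)^2/\beta_j$. This form is negative definite, and the implicit function theorem shows that $\mu_u$ is smooth in $u$.

Let $\psi=\partial\ln\mu_u/\partial u_i$. Then $E\psi=0$ and $\partial x_i/\partial u_i=E[g_i\psi]$. Differentiating the first-order condition for $\mu_u$ gives
$$\frac1kE[g_i\chi]=\sum_j\frac{E[\delta_j\psi\,\delta_j\chi]}{\beta_j}\qquad\text{whenever }E\chi=0.\tag{2}$$
Taking $\chi=\psi$ yields
$$\frac{\partial x_i}{\partial u_i}=k\sum_j\frac{E(\delta_j\psi)^2}{\beta_j}\ge0 .$$
Equality forces $\psi=0$, and then (2) forces $g_i$ to be constant. By Cauchy–Schwarz,
$$\frac{\partial x_i}{\partial u_i}=\sum_jE[\delta_j\psi\,\delta_jg_i]\le\Big(\frac1k\frac{\partial x_i}{\partial u_i}\Big)^{1/2}\Big(\sum_j\beta_jE(\delta_jg_i)^2\Big)^{1/2}.$$
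Therefore
$$\frac{\partial x_i}{\partial u_i}\le\frac1k\sum_j\beta_jE(\delta_jg_i)^2=\frac1k\sum_jh_j\sum_{l\ge j}E(\delta_lg_i)^2=\sum_jh_jv_{ij}.\qquad\square$$

We also need to control how fast the derivative changes, so we add noise to the reports. Let $\zeta_1,\dots,\zeta_n$ be independent with density $\frac h2e^{-h|z|}$. The *multiscale lottery* draws $\zeta$ and then $g\sim\mu_{\hat t+\zeta}$. Put
$$X_i(\hat t)=E\,x_i(\hat t+\zeta),\qquad w_{ij}(\hat t)=E\,v_{ij}(\hat t+\zeta),\qquad X_i'=\partial X_i/\partial\hat t_i .$$

**Lemma 3.4.** *The multiscale lottery has the following properties.*

1. *$0\le X_i'\le\sum_jh_jw_{ij}$ and $w_{ij}\le X_i/k$. If $g_i$ is not constant on $\mathcal G$, then $X_i>0$ and $X_i'>0$.*
2. *Changing $\hat t_i$ by $z$ changes each of $X_i$ and $X_i'$ by a factor between $e^{-h|z|}$ and $e^{h|z|}$.*
3. *Its loss at truthful reports is at most $5\varepsilon/6$.*

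*Proof.* The derivative in Lemma 3.3 is bounded, so we may differentiate under the expectation. This gives part 1. Part 2 holds because $x_i$ and $\partial x_i/\partial u_i$ are nonnegative, and a shift by $z$ changes the density of $\zeta_i$ by a factor of at most $e^{h|z|}$.

For part 3, take a reference distribution that gives mass $1/2$ to the blank signal and at least $1/(2n\ell)$ to every other possible signal. The law of a signal of any $g$ has density at most $2n\ell/k\le e^L$ with respect to it. Hence $I(g;Z_1)\le L$, and conditional independence gives $I(g;Y_j)\le jL$. Also $\mathrm{Ent}(\mu)\le dL$. Summing by parts and using (1),
$$0\le R\le L\sum_j1/\beta_j\le3L/h .$$
So $\mu_u$ loses at most $3L/h$ with respect to $u$.

Let $z=\ln(n/k)/h$. Every $g\in\mathcal G$ satisfies $|\langle g,\zeta\rangle|\le kz+\sum_i(|\zeta_i|-z)_+$. The right side has expectation $k\ln(en/k)/h\le kL/h$. Replacing $u=t+\zeta$ by $t$ therefore adds at most $2L/h$ to the loss. The total is at most $5L/h=5\varepsilon/6$. $\square$

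### 3.2 Tests and Probes

Write $\Delta=\hat t_i-t_i\in[-1,1]$ for the exaggeration of agent $i$, and let
$$\phi(\Delta)=\frac{e^{h\Delta}-1}{h}.$$
We use two verification procedures. The law of each depends on the agent only through $\Delta$.

A *test of order $H$*, for an integer $H$, consists of $2H^2+1$ checks. A check with score $s$ is marked bad with probability $(1+\hat t_i-s)/2$. The agent fails if more than $H^2+H$ checks are bad.

**Lemma 3.5.** *Let $H>h$, and let $F(\Delta)$ be the probability of failing a test of order $H$. Then $F$ is increasing, $F(0)\le1/2$, $F'(0)\ge H/8$, and*
$$\frac{F(\Delta)-F(0)}{F'(0)}>\phi(\Delta)\qquad\text{for all nonzero }\Delta\in\big[-1,\tfrac1{2H}\big].$$

A *probe of tolerance $b\in(0,1]$ and depth $\Gamma$* is a walk on the integers that starts at $0$. Each step uses one check. Given the score $s$, the walk moves down with probability $\frac12+\frac14(\hat t_i-s-\frac b2)$, and otherwise moves up. It stops silently at $+1$, and it stops with an *alarm* at $-\Gamma$.

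**Lemma 3.6.** *Let $f(\Delta)$ be the alarm probability of a probe. For a truthful agent, the probe uses at most $4/b$ checks in expectation, whatever its depth. As $\Gamma\to\infty$, the nonnegative numbers $f(0)$ and $f'(0)$ tend to $0$. For all sufficiently large $\Gamma$,*
$$f(\Delta)\ge f(0)+f'(0)\Delta+\tfrac15\Delta\cdot\mathbf 1\{\Delta\ge b\}\qquad\text{for all }\Delta\in[-1,1].$$

False alarms can thus be made arbitrarily rare while the cost for truthful agents stays bounded.

For $j=1,\dots,d$, set
$$H_j=\lceil16h_j\rceil,\qquad b_j=\frac1{2H_j},\qquad \nu_j=\frac{15h_j}{k}.$$
Let $F_j$ be the failure probability of the test of order $H_j$, and let $p_j=1-F_j(0)\ge1/2$. Let $f_j$ be the alarm probability of the probe of tolerance $b_j$. Define
$$\alpha=\sum_j\nu_jf_j(0),\qquad \tau=\sum_j\nu_jf_j'(0).$$
Fix one depth $\Gamma$ large enough that the last inequality of Lemma 3.6 holds for every $j$ and that $n(\alpha+\tau)\le\varepsilon/6$.

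### 3.3 The Nominate-and-Audit Mechanism

Given the reports, let
$$\theta_i=\frac{X_i'(\hat t)}{\sum_jh_jw_{ij}(\hat t)},\qquad q_{ij}=\frac{\theta_ih_jp_j}{F_j'(0)},$$
with $\theta_i=0$ if $g_i$ is constant on $\mathcal G$. Lemma 3.4 gives $\theta_i\in[0,1]$, and then Lemma 3.5 gives $q_{ij}\le1/2$. For each nonempty set $A$ of agents, fix in advance a vector $\Phi(A)\in\mathcal G$ that minimizes $\sum_{i\in A}g_i$.

**The Nominate-and-Audit (NA) mechanism:**

- **Lottery.** Draw $\zeta$ and put $\mu=\mu_{\hat t+\zeta}$.
- **Nomination.** In each round $j=1,\dots,d$, repeatedly draw a signal from the law of $Z_j$ under $\mu$, conditional on the $j-1$ signals accepted so far, until one is accepted.
  - If the signal names $i$, then with probability $q_{ij}$ give her a test of order $H_j$, and accept the signal exactly when she passes.
  - Whenever no test is given, accept the signal with probability $p_j$.
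- **Provisional grades.** Draw $g$ from $\mu$ conditional on the $d$ accepted signals.
- **Audit.** Treat the agents independently, as follows.
  - If $g_i>0$, run a Poisson$(\nu_j)$ number of probes of tolerance $b_j$ on her, for every $j$. Also raise an alarm on her with probability $1-e^{-\tau(1-\hat t_i)}$.
  - If $g_i=0$, check her a Poisson$(\tau)$ number of times, each score $s$ raising an alarm with probability $1-s$. Also raise an alarm on her with probability $1-e^{-\alpha}$.
- **Grading.** Let $A$ be the set of agents with an alarm. Output $g$ if $A$ is empty, and $\Phi(A)$ otherwise.

The extra alarms in the audit make a truthful agent's alarm probability independent of her provisional grade.

If everyone is truthful, every signal in round $j$ is accepted with the same probability $p_j$. The provisional vector then follows the multiscale lottery exactly. The next lemma describes the effect of one lie. Define
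$$\eta_j=\theta_ih_j\,\frac{F_j(\Delta)-F_j(0)}{F_j'(0)} .$$

**Lemma 3.7.** *If all agents other than $i$ are truthful, the expected provisional grade $G$ of agent $i$ satisfies*
$$G\le X_i(\hat t)-\sum_j\eta_jw_{ij}(\hat t).$$

*Proof.* Condition on $\zeta$ and write $u=\hat t+\zeta$. Let $P$ be the law of the signals under $\mu_u$, and let $Q$ be the law of the accepted signals. For a history $y$, let $\bar g(y)$ and $\sigma^2(y)$ be the mean and variance of $g_i$ under $\mu_u$ conditional on $y$. The expected provisional grade is $E_Q\,\bar g(Y_d)$.

In round $j$, a signal naming $i$ is accepted with probability $p_j(1-\eta_j)>0$. Every other signal is accepted with probability $p_j$. After history $y$, a draw names $i$ with probability $\bar g(y)/k$. Thus
$$Q(z\mid y)=P(z\mid y)\,\frac{1-\eta_j\mathbf 1\{z\text{ names }i\}}{1-\eta_j\bar g(y)/k}.$$
Since $E_P[\bar g(Y_j)\mathbf 1\{Z_j\text{ names }i\}\mid y]=E_P[g_i^2\mid y]/k$, we obtain
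$$E_Q[\bar g(Y_j)\mid Y_{j-1}=y]=\bar g(y)-\frac{\eta_j\,\sigma^2(y)/k}{1-\eta_j\bar g(y)/k}.$$
A signal that names $i$ reveals $g_i$, so $\sigma^2(y)=0$ if $y$ contains such a signal. Summing over the rounds and over the remaining histories gives
$$E_Q\,\bar g(Y_d)=x_i(u)-\sum_j\frac{\eta_j}{k}\,E_P\Big[\sigma^2(Y_{j-1})\prod_{l\le j}\Big(1-\frac{\eta_l\,\bar g(Y_{l-1})}{k}\Big)^{-1}\Big].$$
If $\Delta\ge0$, all $\eta_l$ are nonnegative and the product is at least $1$. If $\Delta\le0$, all $\eta_l$ are nonpositive and the product is at most $1$. In both cases the right side is at most $x_i(u)-\sum_j\eta_jv_{ij}(u)$. The $\eta_j$ do not depend on $\zeta$, so averaging over $\zeta$ proves the lemma. $\square$

**Proposition 3.8.** *The NA mechanism is valid. If $g_i$ is not constant on $\mathcal G$ and the other agents are truthful, every lie strictly lowers the expected grade of agent $i$.*

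*Proof.* Under any reports, each drawn signal is accepted with probability at least $1/4$, and each probe stops almost surely. The output lies in $\mathcal G$, so HR2 holds.

For HR1, fix truthful reports of the others and an agent $i$ with a nonconstant grade. Write $X(\cdot)$ for $X_i$ as a function of her report. Let $\Delta\ne0$, and put
$$S=\{j:b_j\le\Delta\},\qquad \lambda=\frac1k\sum_{j\in S}h_j .$$

*Step 1: the provisional grade.* We claim that
$$G<e^{3\lambda\Delta}X(t_i).\tag{3}$$
Integrating the bounds on $X'$ from Lemma 3.4(2) gives, for either sign of $\Delta$,
$$X(t_i)\ge X(\hat t_i)-X'(\hat t_i)\phi(\Delta).$$
For $j\notin S$, Lemma 3.5 gives $\eta_j>\theta_ih_j\phi(\Delta)$. For $j\in S$ we have $\Delta>0$, so $\eta_j\ge0$. Lemma 3.7, the definition of $\theta_i$ and the bound $w_{ij}\le X(\hat t_i)/k$ now give
$$G\le X(\hat t_i)-X'(\hat t_i)\phi(\Delta)+\theta_i\phi(\Delta)\sum_{j\in S}h_jw_{ij}\le X(t_i)+\lambda\phi(\Delta)X(\hat t_i).$$
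There are three cases.

- If $S$ is empty, then $\lambda=0$ and the first inequality is strict, which is (3). This covers all $\Delta<0$.
- If $S$ is nonempty and $\Delta\le1/(2h)$, then $\phi(\Delta)\le\Delta e^{h\Delta}$ and $X(\hat t_i)\le e^{h\Delta}X(t_i)$. Hence $G\le(1+e\lambda\Delta)X(t_i)$, which implies (3).
- If $\Delta>1/(2h)$, then $S$ contains every round. Lemma 3.4(1) gives $X'\le\lambda X$ everywhere. Hence $G\le X(\hat t_i)\le e^{\lambda\Delta}X(t_i)$, which again implies (3).

*Step 2: the audit.* Call an agent *silent* if she has no alarm, and let $a(t_i)=e^{-\alpha-\tau(1-t_i)}$. If $g_i=0$, agent $i$ is silent with probability exactly $a(t_i)$. If $g_i>0$, Lemma 3.6 shows that she is silent with probability
$$\exp\Big(-\sum_j\nu_jf_j(\Delta)-\tau(1-\hat t_i)\Big)\le a(t_i)\,e^{-3\lambda\Delta}.\tag{4}$$
For a truthful agent the left side equals $a(t_i)$.

In particular, the alarm probability of a truthful agent does not depend on the provisional vector. The set $A'$ of other agents with an alarm is therefore independent of the pair consisting of $g$ and the audit result of $i$. Its law does not depend on $\hat t_i$.

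*Step 3: the final grade.* Define
$$\pi=\Pr[A'=\emptyset]>0,\quad c_1=E[\Phi(A')_i;\,A'\ne\emptyset],\quad c_0=E[\Phi(A'\cup\{i\})_i;\,A'\ne\emptyset].$$
Adding the optimality inequalities for $\Phi(A')$ and $\Phi(A'\cup\{i\})$ gives $\Phi(A'\cup\{i\})_i\le\Phi(A')_i$. Hence $c_1\ge c_0$. Also $\Phi(\{i\})_i=0$ by our normalization. The expected final grade of $i$ is thus
$$\pi\,E[g_i;\,i\text{ silent}]+c_0+(c_1-c_0)\Pr[i\text{ silent}].$$
If she is truthful, this equals $\pi\,a(t_i)X(t_i)+c_0+(c_1-c_0)a(t_i)$. If she lies, (3) and (4) make the first term strictly smaller, and Step 2 shows that the last term is no larger. $\square$

*Proof of Theorem 3.1.* It remains to bound the soft requirements at truthful reports. An alarm occurs with probability at most $n(\alpha+\tau)\le\varepsilon/6$, and the loss of any outcome is at most $1$. Together with Lemma 3.4(3), this bounds the loss by $\varepsilon$.

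Round $j$ draws at most two signals in expectation, and each leads to a test with probability at most $1/2$. The round therefore uses at most $2H_j^2+1$ checks in expectation. The audit uses at most
$$k\sum_j\frac{4\nu_j}{b_j}+n\tau\le120\sum_jh_jH_j+1$$
checks in expectation. The total is $O(\sum_jh_j^2)$, and (1) completes the proof. $\square$

**Deliberate failures.** When $\mathcal G$ consists of teams, the NA mechanism satisfies HR1 even if the deviating agent can lower her scores on purpose. Passing a nomination test secures a provisional grade of $1$, so lower scores cannot raise $G$. They also cannot make an alarm less likely. The bounds in Step 3 therefore still apply.

## 4 A Matching Lower Bound

Consider $D$ positions. Each position has $K$ candidate groups of $B$ agents, and all groups are disjoint. A feasible team consists of one group for each position. Call this instance $\mathcal G_{D,K,B}$. It has $k=DB$, $n/k=K$ and $m=K^D$.

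**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all integers $D,B\ge1$ and $K\ge2$, and all $\varepsilon\in(0,\varepsilon_0]$. Every valid mechanism for $\mathcal G_{D,K,B}$ with loss at most $\varepsilon$ satisfies*
$$\mathrm{ver}(\mathcal M)\ge c\,\frac{\ln m\cdot\ln(n/k)}{\varepsilon^2}.$$
*This holds even if all scores are known to be Bernoulli.*

In this section all scores are Bernoulli, and we may assume that $V=\mathrm{ver}(\mathcal M)$ is finite. HR1 rules out only individual lies. The next lemma combines these constraints into one constraint on a group.

**Lemma 4.2.** *Consider a valid mechanism for selecting teams, with $V<\infty$, and a group of $B$ agents who are always selected together. At a truthful profile $t$, let $x$ be the probability that the group is selected, and let $N$ be the expected number of checks of its members.*

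*Let $U$ be a set of at least $B/2$ members with types in $[\frac12,\frac34]$, and let $0<\eta\le\frac14$. Let $x^{(i)}$ be the selection probability at the truthful profile obtained by lowering $t_i$ by $\eta$. Then*
$$x-\frac1{|U|}\sum_{i\in U}x^{(i)}\le\frac{8\eta}{B}\sqrt{xN}+\frac{12\eta^2}{B}N .$$

*Proof.* Run the mechanism at $t$, and let $\mathcal E$ be the event that the group is selected. Let $\Lambda_i$ be the log-likelihood ratio of the scores of $i$, for type $t_i$ against type $t_i-\eta$. An agent of type $t_i-\eta$ can report $t_i$. So HR1 and a change of measure give
$$x^{(i)}\ge E[\mathbf 1_{\mathcal E}e^{-\Lambda_i}]\ge x-E[\mathbf 1_{\mathcal E}\Lambda_i].$$
Both types lie in $[\frac14,\frac34]$. Each check of $i$ therefore adds to $\Lambda_i$ a term of absolute value at most $4\eta$, with conditional mean in $[0,6\eta^2]$.

Hence $\sum_{i\in U}\Lambda_i$ is the sum of a stopped martingale with second moment at most $16\eta^2N$ and a nonnegative variable with mean at most $6\eta^2N$. By Cauchy–Schwarz,
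$$E\Big[\mathbf 1_{\mathcal E}\sum_{i\in U}\Lambda_i\Big]\le4\eta\sqrt{xN}+6\eta^2N .$$
Dividing by $|U|\ge B/2$ proves the lemma. $\square$

*Proof of Theorem 4.1.* Fix $W\in(0,\frac18]$, to be chosen below. Take an integer $J\ge\ln K$ so large that $\eta=BW/J\le\frac14$.

*The types.* Define random vectors $t^{(J)},\dots,t^{(0)}\in\mathbb R^B$. All coordinates of $t^{(J)}$ equal $\frac34$. To obtain $t^{(j-1)}$, choose a uniformly random coordinate of $t^{(j)}$ among those that are at least $\frac12$, and lower it by $\eta$.

The coordinates of $t^{(j)}$ have average $\frac34-W+Wy_j\ge\frac58$, where $y_j=j/J$. None exceeds $\frac34$, so at least half of them are at least $\frac12$. The construction is therefore well defined, and all coordinates stay in $[\frac14,\frac34]$.

Independently for every group, draw a level $j\in\{0,\dots,J\}$ with probability $\rho_j\propto K^{-j/J}$. Then draw the group's types from the law of $t^{(j)}$.

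*The incentive constraint.* Let $x_j$ be the sum, over all groups, of the probability that the group is selected given that its level is $j$, divided by $D$. Define $N_j$ in the same way from the expected numbers of checks. Then
$$\sum_j\rho_jx_j=1,\qquad \sum_j\rho_jN_j\le V/D .$$
Averaging Lemma 4.2 over types and groups, and using Cauchy–Schwarz, gives
$$x_j-x_{j-1}\le\frac{8W}{J}\sqrt{x_jN_j}+\frac{12BW^2}{J^2}N_j .$$
Let $\bar y=\sum_j\rho_jy_j$ and $\kappa_j=\sum_{l\ge j}\rho_l(y_l-\bar y)$. Then $\kappa_0=0$ and
$$0\le\kappa_j\le\frac{\rho_j}{1-K^{-1/J}}\le\frac{2J\rho_j}{\ln K}.$$
Summation by parts and Cauchy–Schwarz yield
$$\sum_j\rho_jx_jy_j-\bar y=\sum_{j\ge1}\kappa_j(x_j-x_{j-1})\le\frac{16W}{\ln K}\sqrt{\frac VD}+\frac{24BW^2V}{JD\ln K}.\tag{5}$$

*The loss.* Let $y^*$ be the expected maximum of $y_j$ over $K$ independent levels. The average loss equals $W(y^*-\sum_j\rho_jx_jy_j)$, and it is at most $\varepsilon$. Combine this with (5) and let $J\to\infty$. We get
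$$\gamma_K\le\frac\varepsilon W+\frac{16W}{\ln K}\sqrt{\frac VD}.$$
Here $\gamma_K$ is the expected maximum of $K$ independent draws from the density proportional to $K^{-y}$ on $[0,1]$, minus the mean of that density.

Each $\gamma_K$ is positive. One draw has mean at most $1/\ln K$ and exceeds $\frac12$ with probability $1/(\sqrt K+1)$. Thus $\liminf_K\gamma_K\ge\frac12$, and $\gamma=\inf_{K\ge2}\gamma_K$ is positive. Take $\varepsilon_0=\gamma/16$ and $W=2\varepsilon/\gamma$. Then
$$V\ge\frac{\gamma^4}{64^2}\cdot\frac{D\ln^2K}{\varepsilon^2},$$
and $D\ln^2K=\ln m\cdot\ln(n/k)$. $\square$

**Example: the exponential rule is too expensive.** Take $3k$ agents, divided into one group of size $k$ and $k$ pairs. The feasible teams are the group itself and the $2^k$ teams with one agent from each pair. Suppose a valid mechanism selects $g$ with probability proportional to $e^{\beta\langle g,t\rangle}$ at every truthful profile, for a fixed $\beta>0$. Suppose also that its loss is at most $\varepsilon\le1/12$.

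First give the group type $0$, and give each pair the types $1$ and $1-4\varepsilon$. The loss is at least $4\varepsilon/(1+e^{4\varepsilon\beta})$, which forces $\beta\ge1/(4\varepsilon)$.

Now give the paired agents type $\frac12$ and the group type $\frac12+\frac{\ln2}{\beta}\le\frac34$. The group is selected with probability $\frac12$, and this probability has derivative $\beta/4$ in the type of each member. Letting $\eta\to0$ in Lemma 4.2 gives
$$N\ge\beta^2k^2/512=\Omega(k^2/\varepsilon^2).$$
The NA mechanism uses $O(k/\varepsilon^2)$ checks on the same instance.

## 5 Conclusion

We studied truthful reporting of competence when agents compete and verification is noisy. For any list of $m$ feasible teams, an ex-post truthful mechanism achieves loss $\varepsilon$ with $O(\ln m\cdot\ln(en/k)/\varepsilon^2)$ expected checks in equilibrium. For small $\varepsilon$, the instances of Section 4 show that this order cannot be improved in general. The upper bound holds regardless of the structure of the constraint, and it extends to several grade levels.

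The result has limits. Agents must know their types exactly, and a lie can make the audit long. We have not optimized the constants, and computing the lottery requires solving a concave program over all of $\mathcal G$.

The main question left open is whether the same number of checks suffices in dominant strategies. It would also be useful to identify constraints, such as matchings, for which a lottery satisfying Lemma 3.4 can be implemented in polynomial time.

## A Omitted Proofs of Section 3

### A.1 Tests

*Proof of Lemma 3.5.* The checks are bad independently, each with probability $(1+\Delta)/2$. Symmetry gives $F(0)\le1/2$. Differentiating the binomial tail gives
$$F'(\Delta)=\frac{2H^2+1}{2}\binom{2H^2}{H^2+H}4^{-H^2}(1+\Delta)^{H^2+H}(1-\Delta)^{H^2-H},$$
so $F$ is increasing.

We use the standard bound $\binom{2a}{a}4^{-a}\ge1/(2\sqrt a)$. Since $H\ge2$,
$$\binom{2H^2}{H^2+H}4^{-H^2}\ge\frac1{2H}\prod_{l=1}^H\Big(1-\frac{H}{H^2+l}\Big)\ge\frac{(1-1/H)^H}{2H}\ge\frac1{8H}.$$
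Hence $F'(0)\ge H/8$.

For $-1<z\le1/(2H)$,
$$(\ln F')'(z)=\frac{2H-2H^2z}{1-z^2}\ge H>h .$$
In this range, $F'(z)/F'(0)$ is therefore greater than $e^{hz}$ when $z>0$, and less than $e^{hz}$ when $z<0$. Integrating from $0$ to $\Delta$ proves the last claim. $\square$

### A.2 Probes

*Proof of Lemma 3.6.* Each step goes down with probability $q=\frac12+\frac14(\Delta-\frac b2)\in[\frac18,\frac34]$. At $\Delta=0$ the walk has upward drift $b/4$. Even without the lower barrier, it then reaches $+1$ in $4/b$ expected steps.

Put $\omega=(1-q)/q$. The gambler's ruin formula gives
$$f(\Delta)=\frac1{1+\omega+\dots+\omega^\Gamma},$$
which is increasing in $\Delta$. Below, implicit constants depend only on $b$.

On $[-1,b/4]$, the ratio $\omega$ is bounded below by a constant greater than $1$, and
$$\ln f=-(\Gamma+1)\ln\omega+\ln(\omega-1)-\ln(1-\omega^{-\Gamma-1}).$$
The last two terms have first and second derivatives bounded uniformly in $\Gamma$. The function $-\ln\omega$ has derivative $1/(4q(1-q))\in[1,3]$ and a bounded second derivative. So on this interval,
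$$\Gamma-O(1)\le(\ln f)'\le O(\Gamma),\qquad |(\ln f)''|=O(\Gamma).$$
In particular, $f(0)$ and $f'(0)=O(\Gamma)f(0)$ both tend to $0$ exponentially fast. Now let $\Gamma$ be large, and consider three ranges of $\Delta$.

- On $[-1,b/4]$ we have $f''/f=((\ln f)')^2+(\ln f)''>0$. So $f$ lies above its tangent at $0$.
- For $\Delta\in[b/4,b]$ we have $f(\Delta)\ge f(b/4)\ge e^{(\Gamma-O(1))b/4}f(0)\ge f(0)+f'(0)$. So $f$ again lies above that tangent.
- For $\Delta\ge b$ we have $\omega<1$, and $f(\Delta)\ge1-\omega\ge2q-1\ge\Delta/4$. Once $f(0)+f'(0)\le b/20$, this gives $f(\Delta)\ge f(0)+f'(0)\Delta+\Delta/5$. $\square$
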